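\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Gu}{\mathcal{G}^{\mathrm{u}}}
\newcommand{\Gg}{\mathcal{G}^{\mathrm{g}}}

\title{\textbf{Convergence and Optimal Order of Step-Input Under-Approximations for Linear Time-Invariant Systems in Hilbert Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when, and how fast, step inputs recover the reachable sets of a linear time-invariant system $\dot x=Ax+Bu$ with Hilbert state and input spaces. The operator $B$ may be unbounded, as in boundary control, provided it is admissible for bounded inputs. The input set is closed, bounded and convex with non-empty interior. We prove that the under-approximations converge in Hausdorff distance if and only if $\norm{(z-A)^{-1}B}\to0$ along a vertical line. Let $\alpha_*$ be the supremum of all $\alpha\ge0$ with $\norm{(z-A)^{-1-\alpha}B}=O(|z|^{-\alpha})$ on that line. No choice of $N$ switching times, even one adapted to the target state, gives an order above $\alpha_*$. If the input contribution over a short time $\tau$ is bounded by a power of $\tau$, then a graded grid that does not depend on the system attains order $\min\{\alpha_*,2\}$ for sets and $\min\{\alpha_*,1\}$ for time-resolved tubes. Under the same condition, adapted switching times attain $\alpha_*$ for polytopic input sets. Orders are understood up to factors $N^{o(1)}$.
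\end{abstract}

\section{Introduction}
An under-approximation of a reachable set certifies that certain states can be reached, which is what falsification and control synthesis require. A simple way to obtain one is to hold the input constant on each step of a time grid. Serry \cite{Serry20} proved that, for finite-dimensional linear systems with integrable data, the resulting sets and tubes converge in Hausdorff distance. Other convergent under-approximation methods for linear systems followed \cite{SerryLiu,Wetzlinger}.

For smooth finite-dimensional systems, the accuracy of such constructions is well understood. Second order is the typical rate \cite{Veliov92,BaierLempio94}, and higher orders are obtained by matching moments of the input \cite{Ferretti97}. The persistence of reachability under sampling has also been studied for nonlinear systems \cite{BourdinTrelat}. The error constants for linear systems, however, grow with $\norm{A}$. They give no information on a partial differential equation, and they deteriorate when its spatial discretization is refined. In infinite dimensions the method can fail to converge, or converge with an arbitrarily small order.

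In this paper, we give necessary and sufficient conditions for time-invariant systems in Hilbert space. They are expressed through the resolvent $R(z)=(z-A)^{-1}$ on one vertical line.
\begin{enumerate}[(1)]
\item Step inputs converge if and only if $\norm{R(z)B}\to0$. If this fails, then no class of inputs with bounded total variation comes arbitrarily close to the whole reachable set (Theorem \ref{th:conv}).
\item The best order is governed by a fractional power of the resolvent, through the estimate $\norm{R(z)^{1+\alpha}B}=O(|z|^{-\alpha})$. Under a mild short-time condition, a single graded grid is optimal for all systems. As long as the optimal order is at most two, adapting the switching times to the target state does not improve it (Theorem \ref{th:opt}).
\item On uniform grids, the order for time-resolved tubes equals the decay exponent of $\norm{R(z)B}$ (Theorem \ref{th:unif}).
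\end{enumerate}
We are not aware of earlier results of this kind for reachable sets. The lower bounds are the less expected part. They convert a purely geometric hypothesis, that every reachable state is close to one reached with few switchings, into a resolvent estimate.

Several ingredients come from earlier work. For $B=\mathrm{id}$, the condition in (1) is You's criterion for norm continuity of a semigroup \cite{You92}. Our use of Plancherel's theorem follows the proofs of that result \cite{You92,ElMennaouiEngel94}. You's criterion fails in Banach spaces \cite{Matrai08}, and so does ours (Section \ref{ex:banach}). The second-order estimate in Lemma \ref{lem:local} is a version of the argument in \cite{Veliov92}, and the moment matching in Theorem \ref{th:opt}(iv) is the idea of \cite{Ferretti97}. Geometric time grids are standard for parabolic equations \cite{SchotzauSchwab00}.

Unlike \cite{Serry20}, our characterizations do not cover time-varying systems, although sufficiency in (1) survives time-varying and nonlinear perturbations (Corollary \ref{cor:pert}). We allow any convex compact constraint on finitely many inputs, and norm bounds on distributed inputs. Pointwise bounds on a distributed input are not covered, since they define sets with empty interior.

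The paper is organised as follows. Sections 2 and 3 fix the notation and the problem. Section 4 contains the method, the results and their proofs, and Section 5 gives examples.

\section{Preliminaries}
The spaces $X$ and $Y$ are real Hilbert spaces. They are complexified whenever complex scalars occur. The closed unit ball of $Y$ is $\mathbb{B}$, and $d_H$ is the Hausdorff distance. The support function of a set $P$ is $h_P(\lambda)=\sup_{x\in P}\ip{x}{\lambda}$. For non-empty bounded convex sets,
\[
d_H(P,Q)=\sup_{\norm{\lambda}\le1}|h_P(\lambda)-h_Q(\lambda)|,
\]
and $\lambda$ may be restricted to a dense subspace. Integrals are Bochner integrals, and $H^\alpha=H^\alpha(\mathbb{R};Y)$ is the Sobolev space defined by the Fourier transform. The \emph{order} of a bounded non-negative sequence is
\[
\ord a_N=\sup\{\gamma\ge0: a_N=O(N^{-\gamma})\}\in[0,\infty].
\]
The letter $C$ denotes constants that depend only on the problem data and on the exponents $a,\alpha,\gamma,\delta,k$ in use.

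\section{Problem Formulation}
\subsection{System Description}
Consider, on an interval $[0,T]$ with $T>0$, the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu(t),\qquad x(0)\in X_0\subseteq X,\quad u(t)\in U\subseteq Y.
\end{equation}
Here $A$ generates a strongly continuous semigroup $S(\cdot)$ on $X$. The operator $B$ is bounded from $Y$ into the extrapolation space $X_{-1}$, which is the dual of $D(A^*)$ with respect to $X$ \cite{TucsnakWeiss09}. Put
\[
\Phi_tu=\int_0^tS(s)Bu(s)\,ds,\qquad Z(t)=\{\Phi_tu: u\colon[0,t]\to U\text{ measurable}\}.
\]
In this integral, $s$ is the time remaining until $t$. The reachable set at time $t$ is $\cR(t)=S(t)X_0+Z(t)$, and the reachable tube is $\cR([0,T])=\bigcup_{t\in[0,T]}\cR(t)$.

\subsection{Assumptions}
The following assumptions hold throughout.
\begin{enumerate}[(i)]
\item Constants $K\ge1$ and $\beta>0$ are fixed with $\norm{S(t)}\le Ke^{\beta t/2}$ for $t\ge0$.
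\item $B\neq0$ is admissible for bounded inputs \cite{Weiss89}: for every $t>0$, $\Phi_t$ maps $L^\infty(0,t;Y)$ boundedly into $X$. Its norm is denoted by $m(t)$.
\item $U$ is closed and convex, and $v_0+c\mathbb{B}\subseteq U\subseteq L\mathbb{B}$ for some $v_0\in Y$ and $c,L>0$.
\item $X_0$ is non-empty, convex and compact.
\end{enumerate}
In parts of Theorem \ref{th:opt} we also use the short-time condition
\begin{equation}\tag{H}\label{eq:H}
m(\tau)=O(\tau^\kappa)\text{ as }\tau\to0,\text{ for some }\kappa>0 .
\end{equation}
By H\"older's inequality, \eqref{eq:H} holds if $B$ is bounded or admissible for $L^p$ inputs with some $p<\infty$.

For $\re z\ge\beta$ and $a\ge1$, the powers of the resolvent are
\begin{equation}\label{eq:power}
R(z)^aB=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-zt}S(t)B\,dt .
\end{equation}
These are bounded operators from $Y$ to $X$, by (i) and (ii). With $\omega\in\mathbb{R}$ and $|\omega|\to\infty$, define
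\begin{align*}
\alpha_0&=\sup\{\alpha\ge0:\norm{R(\beta+i\omega)B}=O(|\omega|^{-\alpha})\},\\
\alpha_*&=\sup\{\alpha\ge0:\norm{R(\beta+i\omega)^{1+\alpha}B}=O(|\omega|^{-\alpha})\}.
\end{align*}

\subsection{Problem Statement}
We ask whether $\cR(T)$ and $\cR([0,T])$ can be approximated from inside using inputs with $N$ steps, and with what order. To compare with all possible choices of switching times, define
\begin{align*}
\nu_N&=d_H\big(Z(T),\{\Phi_Tu: u\text{ is a $U$-valued step function with at most $N$ steps}\}\big),\\
\eta(V)&=d_H\big(Z(T),\{\Phi_Tu: u\text{ is $U$-valued with total variation at most }V\}\big).
\end{align*}
In $\nu_N$ the switching times may depend on the state to be approximated. Clearly $\eta(2LN)\le\nu_N$.

\section{Under-Approximations}
\subsection{Proposed Method}
Let $\cG$ be a grid $0=s_0<\dots<s_N=T$ with cells $I_j=[s_{j-1},s_j]$ and mesh $|\cG|=\max_j|I_j|$. Define
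\[
W_j=\Big(\int_{I_j}S(s)B\,ds\Big)U,\qquad Z_i=W_1+\dots+W_i,\qquad \Lambda_i=S(s_i)X_0+Z_i,
\]
with $Z_0=\{0\}$. Every point of $\Lambda_i$ is reached at time $s_i$ by a step input that switches at the times $s_i-s_j$. Hence $\Lambda_i\subseteq\cR(s_i)$. Let $i(t)$ be the largest index with $s_i\le t$. The \emph{set error} and the \emph{time-resolved tube error} are
\[
\varepsilon(\cG)=d_H(Z(T),Z_N)=d_H(\cR(T),\Lambda_N),\qquad e(\cG)=\sup_{t\in[0,T]}d_H(Z(t),Z_{i(t)}).
\]
Note that $\nu_N\le\varepsilon(\cG)\le e(\cG)$, and that
\begin{equation}\label{eq:tube}
d_H\Big(\cR([0,T]),\bigcup_i\Lambda_i\Big)\le e(\cG)+\sup_{t\in[0,T]} d_H\big(S(t)X_0,S(s_{i(t)})X_0\big).
\end{equation}
The last term does not involve the input. It tends to zero with the mesh because $X_0$ is compact.

We use two grids. The \emph{uniform grid} $\Gu_N$ has $s_j=jT/N$, and it gives the sets of \cite{Serry20}. For large $N$, the \emph{graded grid} $\Gg_N$ is defined as follows. Put
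\[
J=\lceil(\log N)^2\rceil,\qquad M=\lfloor(N-1)/J\rfloor .
\]
Take $[0,2^{-J}T]$ as one cell, and divide each block $[2^{-j}T,2^{1-j}T]$, $1\le j\le J$, into $M$ equal cells. This grid has at most $N$ cells. Apart from $T$, it does not depend on the problem data.

\subsection{Main Results}
\begin{theorem}[Convergence Criterion]\label{th:conv}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\norm{R(\beta+i\omega)B}\to0$ as $|\omega|\to\infty$.
\item $e(\cG)\to0$ as $|\cG|\to0$.
\item $\varepsilon(\Gu_N)\to0$ as $N\to\infty$.
\item $\eta(V)\to0$ as $V\to\infty$.
\end{enumerate}
If $\dim Y<\infty$, they are also equivalent to the precompactness of $\cR(T)$.
\end{theorem}

By \eqref{eq:tube}, these conditions imply that $\bigcup_i\Lambda_i$ converges to the reachable tube.

\begin{theorem}[Optimal Order]\label{th:opt}\leavevmode
\begin{enumerate}[(i)]
\item We have $\ord\nu_N\le\ord\eta(N)\le\alpha_*$. For any grids $\cG_N$ with at most $N$ cells,
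\[
\ord\varepsilon(\cG_N)\le\alpha_*,\qquad \ord e(\cG_N)\le\min\{\alpha_*,1\}.
\]
\item If \eqref{eq:H} holds, then
\[
\ord\varepsilon(\Gg_N)\ge\min\{\alpha_*,2\},\qquad \ord e(\Gg_N)=\min\{\alpha_*,1\}.
\]
\item If $\dim Y<\infty$ and $\dim\operatorname{span}Z(T)>\dim Y$, then $\ord\varepsilon(\cG_N)\le2$ for any grids $\cG_N$ with at most $N$ cells.
\item If \eqref{eq:H} holds, $\dim Y<\infty$ and $U$ is a polytope, then $\ord\nu_N=\alpha_*$.
\end{enumerate}
\end{theorem}

Thus, under \eqref{eq:H}, the graded grid always has the best order for $e$. It also has the best order for $\varepsilon$, namely $\min\{\alpha_*,2\}$, if $\alpha_*\le2$ or if (iii) applies.

\begin{theorem}[Order on Uniform Grids]\label{th:unif}
We have $\ord e(\Gu_N)=\alpha_0$.
\end{theorem}

\begin{corollary}[Perturbed Systems]\label{cor:pert}
Assume condition (a) of Theorem \ref{th:conv}. Let $P\colon[0,T]\times X\to X$ be integrable in $t$ and Lipschitz in $x$, with a Lipschitz constant that is integrable in $t$. Consider the mild solutions of $\dot x=Ax+P(t,x)+Bu$. Replacing $u$ by its averages over the cells of $\cG$ changes the solution by an amount that tends to zero with $|\cG|$, uniformly in $t\in[0,T]$, $x(0)$ and the $U$-valued input $u$.
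\end{corollary}

\subsection{Auxiliary Results}
The subspace $\cD=\bigcap_kD((A^*)^k)$ is dense in $X$ and invariant under $S(t)^*$. Let $\cD_1$ consist of its elements of norm at most one. For $\lambda\in\cD$, the function
\[
f_\lambda(s)=B^*S(s)^*\lambda
\]
is smooth, and $\ip{\Phi_tu}{\lambda}=\int_0^t\ip{u}{f_\lambda}\,ds$. Consequently,
\begin{equation}\label{eq:mass}
m(\tau)=\sup_{\lambda\in\cD_1}\int_0^\tau\norm{f_\lambda}\,ds,\qquad
\int_t^{t+\tau}\norm{f_\lambda}\,ds\le\norm{S(t)}\,m(\tau)\quad(\lambda\in\cD_1).
\end{equation}
For $z=x+i\omega$ with $x\ge\beta$, and integers $k\ge1$, put
\[
r_k(z)=x^{k-1}\norm{R(z)^kB}.
\]
The first assertion below is proved by a disjoint-support argument, of the type familiar from Baillon's theorem \cite{Baillon80}. We do not claim it as new.

\begin{lemma}\label{lem:small}
We have $m(\tau)\to0$ as $\tau\to0$, and $r_k(z)\le Cm(1/x)\le C$. Moreover, if $a\ge1$ and $k\ge a+1$, then
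\begin{equation}\label{eq:descend}
\norm{R(\beta+i\omega)^aB}\le C\int_\beta^\infty x^{-a}\,r_k(x+i\omega)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $m(\tau)>b>0$ for all $\tau$. By \eqref{eq:mass}, for each $\tau$ there are $\lambda\in\cD_1$ and $\tau'\in(0,\tau)$ with $\int_{\tau'}^\tau\norm{f_\lambda}>b$. Repeating this gives functions $u_1,u_2,\dots$ with disjoint supports in $[0,T]$, with $\norm{u_j}_\infty\le1$ and $\norm{\Phi_Tu_j}>b$. By the parallelogram law, some choice of signs satisfies
\[
nb^2\le\Big\lVert\sum_{j\le n}\pm\Phi_Tu_j\Big\rVert^2\le m(T)^2 .
\]
This is impossible for large $n$.

For $\theta>0$ and $v\in Y$, splitting the Laplace integral into intervals of length $\theta$ gives
\begin{equation}\label{eq:Q}
R(z)Bv=Q\,\Phi_\theta(e^{-z\cdot}v),\qquad Q=\sum_{j\ge0}e^{-zj\theta}S(j\theta),\qquad \norm{Q}\le\frac{K}{1-e^{-\theta x/2}} .
\end{equation}
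Taking $\theta=1/x$ yields $r_1(z)\le Cm(1/x)$. The bound for $r_k$ follows from $\norm{R(z)^j}\le K(2/x)^j$.

Finally, apply Fubini's theorem to \eqref{eq:power}, after pairing with $\lambda\in\cD$. This gives
\[
R(z)^aB=\frac{\Gamma(k)}{\Gamma(a)\Gamma(k-a)}\int_0^\infty y^{k-a-1}R(z+y)^kB\,dy .
\]
Take $z=\beta+i\omega$ and use $y^{k-a-1}\le(\beta+y)^{k-a-1}$ to obtain \eqref{eq:descend}.
\end{proof}

Write $\sigma=h_U$. This function is sublinear and $L$-Lipschitz, and
\begin{equation}\label{eq:width}
2c\norm{y}\le\sigma(y)+\sigma(-y)\le2L\norm{y}.
\end{equation}
For an interval $I$, put
\[
D(f,I)=\int_I\sigma(f)\,ds-\sigma\Big(\int_If\,ds\Big).
\]
This quantity is non-negative, increases with $I$, and vanishes for constant $f$. It also satisfies
\begin{equation}\label{eq:Lip}
|D(f,I)-D(g,I)|\le2L\norm{f-g}_{L^1(I)} .
\end{equation}

\begin{lemma}\label{lem:err}
Let $\cG$ have $N$ cells, and put $\mu(\cG)=\max_j\sup_{\lambda\in\cD_1}\int_{I_j}\norm{f_\lambda}$. Then
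\[
\varepsilon(\cG)=\sup_{\lambda\in\cD_1}\sum_jD(f_\lambda,I_j),\qquad c\,\mu(\cG)\le e(\cG)\le\varepsilon(\cG)+L\mu(\cG),
\]
and $m(T)/N\le\mu(\cG)\le Cm(|\cG|)$, where $m(T)>0$.
\end{lemma}

\begin{proof}
The support functions of $Z(t)$ and $Z_i$ at $\lambda\in\cD$ are $\int_0^t\sigma(f_\lambda)$ and $\sum_{j\le i}\sigma(\int_{I_j}f_\lambda)$. This gives the formula for $\varepsilon(\cG)$. It also shows that $d_H(Z(s_i),Z_i)\le\varepsilon(\cG)$ for all $i$, which gives the upper bound for $e(\cG)$.

For $t\in[s_{j-1},s_j)$, add the values of $h_{Z(t)}-h_{Z_{j-1}}$ at $\lambda$ and $-\lambda$. By \eqref{eq:width}, the sum is at least $2c\int_{s_{j-1}}^t\norm{f_\lambda}$. For $\lambda\in\cD_1$ it is at most $2e(\cG)$, so $c\mu(\cG)\le e(\cG)$. The bounds on $\mu$ follow from \eqref{eq:mass}, and $m(T)>0$ because $B\ne0$.
\end{proof}

The next lemma turns resolvent decay into smoothness of $f_\lambda$ on each dyadic time scale. For $a\ge0$, $0<\tau\le T$ and $\lambda\in\cD_1$, define
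\begin{equation}\label{eq:phi}
\varphi(t)=e^{-\beta t}f_\lambda(t)\,\frac1\tau\int_0^{\min\{t,\tau/2\}}(t-s)^a\,ds\quad(t\ge0),\qquad\varphi(t)=0\quad(t<0).
\end{equation}

\begin{lemma}\label{lem:reg}\leavevmode
\begin{enumerate}[(i)]
\item For every measurable $p\ge0$,
\[
\norm{p\,\hat\varphi}_{L^2}\le C\tau^{-1/2}\sup_\omega p(\omega)\norm{R(\beta-i\omega)^{1+a}B}.
\]
\item Suppose $\norm{R(\beta+i\omega)^{1+a}B}=O(|\omega|^{-\alpha})$ with $\alpha>0$. Then $y\mapsto\tau f_\lambda(\tau y)$ agrees on $[1,2]$ with a function $F$ satisfying $\norm{F}_{H^\alpha}\le C\tau^{\alpha-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g(s)=\tau^{-1}e^{-\beta s}S(s)^*\lambda$ on $[0,\tau/2]$, and $g=0$ elsewhere. Then $\norm{g}_{L^2}\le K\tau^{-1/2}$. By the semigroup law,
\[
\varphi(t)=\int_0^t(t-s)^ae^{-\beta(t-s)}B^*S(t-s)^*g(s)\,ds .
\]
Since $g$ is bounded with values in $D(A^*)$, Fubini's theorem applies and gives
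\[
\hat\varphi(\omega)=\Gamma(1+a)\,\big(R(\beta-i\omega)^{1+a}B\big)^*\hat g(\omega).
\]
Now apply Plancherel's theorem to $g$.

(ii) Put $\psi(y)=\tau^{1-a}\varphi(\tau y)$ and $E=\tau^{\alpha-a}$. Part (i) with $p=|\omega|^\alpha$ and a change of variables give $\norm{|\xi|^\alpha\hat\psi}_{L^2}\le CE$. Write $\psi=\psi_0+\psi_1$, where $\psi_0$ contains the frequencies $|\xi|\le1$. With $k=\lceil\alpha\rceil$,
\[
\norm{\psi_1}_{H^\alpha}\le CE,\qquad \norm{\psi_0^{(k)}}_{L^2}\le CE .
\]
Since $\psi$ vanishes on $(-1,0)$, we also have $\norm{\psi_0}_{L^2(-1,0)}\le CE$. Taylor's formula then gives $\norm{\psi_0}_{H^k(-1,3)}\le CE$.

For $y>1/2$, \eqref{eq:phi} reads
\[
\tau f_\lambda(\tau y)=w(y)\psi(y),\qquad w(y)=e^{\beta\tau y}\Big(\int_0^{1/2}(y-s)^a\,ds\Big)^{-1}.
\]
Fix a smooth function $\zeta$ that is supported in $[3/4,5/2]$ and equals one on $[1,2]$. The derivatives of $\zeta w$ are bounded uniformly in $\tau\le T$. Hence $F=\zeta w\psi$ has the required properties.
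\end{proof}

\begin{lemma}\label{lem:local}
Let $\alpha>0$ and $\norm{F}_{H^\alpha}\le1$. Divide $[1,2]$ into $M$ equal cells $I$. Then
\[
\sum_ID(F,I)\le CM^{-\min\{\alpha,2\}},\qquad \max_I\int_I\norm{F}\le CM^{-\min\{\alpha,1\}} .
\]
For each integer $k\ge\alpha$, there is a function $q$, polynomial of degree less than $k$ on each cell, with $\norm{F-q}_{L^1(1,2)}\le CM^{-\alpha}$.
\end{lemma}

\begin{proof}
Write $F=F_1+G$, where $G$ contains the frequencies $|\xi|\le M$. For every integer $k\ge1$,
\[
\norm{F_1}_{L^2}\le CM^{-\alpha},\qquad \norm{G}_{H^k}\le CM^{\max\{k-\alpha,0\}} .
\]
The second assertion follows from $\norm{G}_\infty\le C\norm{G}_{H^1}$. The third follows by taking a Taylor polynomial of $G$ on each cell. By \eqref{eq:Lip}, it remains to show that $\sum_ID(G,I)\le CM^{-2}\norm{G}_{H^2}$.

On $[1,2]$, let $\rho''=L\norm{G''}$ and $\rho'(1)=0$. For each $v\in U$, the function $\ip{G}{v}+\rho$ is convex. Hence so is their supremum $\chi=\sigma(G)+\rho$, and its Lipschitz constant is at most $C\norm{G}_{H^2}$. Let $I$ be a cell with midpoint $y$, and let $\Delta_I$ be the increase of $\chi'$ across $I$. Convexity of $\rho$ and $\chi$ gives
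\[
\int_I\sigma(G)-|I|\sigma(G(y))\le\int_I\chi-|I|\chi(y)\le M^{-2}\Delta_I .
\]
Also, $\norm{\int_IG-|I|G(y)}\le M^{-2}\int_I\norm{G''}$. Sum over the cells, using $\sum_I\Delta_I\le C\norm{G}_{H^2}$.
\end{proof}

All our converse statements rest on the following inequality.

\begin{lemma}[Inverse Inequality]\label{lem:inv}
Let $0<\theta\le T$ and $V,\epsilon\ge0$. Suppose that $Z(\theta)$ is within Hausdorff distance $\epsilon$ of a set of points $\Phi_\theta u$, where each $u$ is $U$-valued with total variation at most $V$. Let $z=x+i\omega$ satisfy $x\ge\beta$ and $\theta x\ge\min\{1,\beta T\}$. Then, for all $k\ge1$,
\[
r_k(z)\le C\Big(\epsilon+\Big(\frac{(1+V)x}{|z|}\Big)^{k-1}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon>0$. Write $R=R(z)$, and let $v\in Y$ be a real unit vector. The inputs $v_0+c\re(e^{-zs})v$ and $v_0+c\im(e^{-zs})v$ take values in $U$. Apply the hypothesis to each of them, and call the approximating inputs $u_1$ and $u_2$. With $w=(u_1-v_0)+i(u_2-v_0)$ we obtain
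\begin{equation}\label{eq:test}
c\,\Phi_\theta(e^{-z\cdot}v)=\Phi_\theta w+y,\qquad\norm{y}\le3\epsilon .
\end{equation}
The function $w$ is bounded by $4L$ and has variation at most $2V$.

Consider the bounded operator $E_k=zR^k-R^{k-1}$, which extends $R^kA$. Since $x\le|z|$, it satisfies $\norm{E_k}\le C|z|x^{-k}$. For $0\le s'\le s''\le\theta$,
\[
E_k\int_{s'}^{s''}S(s)B\,ds=\big(S(s'')-S(s')\big)R^kB .
\]
If $w$ is a step function, summation by parts therefore gives
\begin{equation}\label{eq:parts}
\norm{E_k\Phi_\theta w}\le C(1+V)\norm{R^kB}.
\end{equation}
A function of bounded variation is a uniform limit of step functions with no larger variation. So \eqref{eq:parts} holds in general.

The operator $Q$ in \eqref{eq:Q} commutes with $E_k$, and $\norm{Q}\le C$ by the condition on $\theta x$. Applying $QE_k$ to \eqref{eq:test} yields
\[
c\,\norm{zR^{k+1}Bv-R^kBv}\le C(1+V)\norm{R^kB}+C\epsilon|z|x^{-k}.
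\]
Take the supremum over $v$ and multiply by $x^k/|z|$. With $q=(1+V)x/|z|$, this gives
\[
r_{k+1}(z)\le C\big(\epsilon+q\,r_k(z)\big).
\]
If $q\le1$, the claim follows by induction from $r_1\le C$. If $q>1$, it follows directly from $r_k\le C$.
\end{proof}

\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Theorem \ref{th:conv}]
(a)$\Rightarrow$(b). Let $\Pi$ be the operator that averages over the cells of $\cG$. Put
\[
\Delta(h)=\sup_{|\cG|\le h}\ \sup_{\lambda\in\cD_1}\norm{f_\lambda-\Pi f_\lambda}_{L^1(0,T)} .
\]
Fix $\tau\le T$ and $\Omega\ge1$, and let $\rho(\Omega)=\sup_{|\omega|\ge\Omega}\norm{R(\beta+i\omega)B}$. Take $a=0$ in \eqref{eq:phi}, so that $f_\lambda=2e^{\beta t}\varphi$ on $[\tau,T]$. By Lemma \ref{lem:reg}(i), splitting at frequency $\Omega$ gives $\varphi=\varphi_1+\varphi_2$ with
\[
\norm{\varphi_1}_{L^2}\le C\tau^{-1/2}\rho(\Omega),\qquad \norm{\varphi_2}_{H^1}\le C\tau^{-1/2}\Omega .
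\]
For $h\le\tau$, the cells that meet $[0,\tau)$ lie in $[0,2\tau]$. Using Poincar\'e's inequality for the smooth part on the other cells, we get
\[
\Delta(h)\le2m(2\tau)+C\tau^{-1/2}\big(\rho(\Omega)+h\Omega\big).
\]
Let $h\to0$, then $\Omega\to\infty$, then $\tau\to0$. By Lemma \ref{lem:small}, $\Delta(h)\to0$. Lemma \ref{lem:err} and \eqref{eq:Lip} give $e(\cG)\le2L\Delta(|\cG|)+Cm(|\cG|)$, which proves (b).

The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) follow from $\eta(2LN)\le\varepsilon(\Gu_N)\le e(\Gu_N)$.

(d)$\Rightarrow$(a). Lemma \ref{lem:inv} with $\theta=T$ gives
\[
r_2(z)\le C\big(\eta(V)+(1+V)x/|z|\big)\quad\text{for every }V.
\]
Hence $r_2(x+i\omega)\to0$ as $|\omega|\to\infty$, for each fixed $x\ge\beta$. For $x_1>\beta$,
\[
R(\beta+i\omega)B=\int_\beta^{x_1}R(x+i\omega)^2B\,dx+R(x_1+i\omega)B .
\]
Dominated convergence and Lemma \ref{lem:small} give $\limsup_{|\omega|\to\infty}\norm{R(\beta+i\omega)B}\le Cm(1/x_1)$. Now let $x_1\to\infty$.

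Finally, let $\dim Y<\infty$. The sets $\Lambda_N$ are compact, so (c) implies that $\cR(T)$ is precompact. Conversely, the sets $Z_N$ of the grids $\Gu_N$ with $N=2^n$ are convex and increase with $n$. Their support functions converge to that of $Z(T)$ on $\cD$, so their union is dense in $Z(T)$. If $Z(T)$ is precompact, they converge to it in Hausdorff distance, and (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
(i) Let $0<\alpha<\gamma<\infty$, and suppose that $\eta(N)=O(N^{-\gamma})$. Choose $\delta\in(0,1)$ with $\gamma'=\gamma(1-\delta)>\alpha$. Choose $k\ge\alpha+2$ with $\delta(k-1)\ge\gamma$. Apply Lemma \ref{lem:inv} with $\theta=T$ and $V=\lceil(|z|/x)^{1-\delta}\rceil$. Since $(1+V)x/|z|\le3(x/|z|)^\delta$, we obtain
\[
r_k(z)\le C(x/|z|)^{\gamma'}\qquad(x\ge\beta).
\]
Now \eqref{eq:descend} with $a=1+\alpha$ gives
\[
\norm{R(\beta+i\omega)^{1+\alpha}B}\le C\int_0^\infty x^{-1-\alpha}\min\{1,x/|\omega|\}^{\gamma'}dx\le C|\omega|^{-\alpha}.
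\]
Thus $\alpha\le\alpha_*$, and so $\ord\eta(N)\le\alpha_*$. The remaining assertions follow from
\[
\eta(2LN)\le\nu_N\le\varepsilon(\cG_N)\le e(\cG_N)
\]
and from the bound $e(\cG_N)\ge c\,m(T)/N$ of Lemma \ref{lem:err}.

(ii) There is nothing to prove if $\alpha_*=0$. Otherwise, let $\alpha>0$ satisfy $\norm{R(\beta+i\omega)^{1+\alpha}B}=O(|\omega|^{-\alpha})$. On a block $[\tau,2\tau]$, the substitution $F(y)=\tau f_\lambda(\tau y)$ preserves both $D$ and the $L^1$ norms on cells. By Lemma \ref{lem:reg}(ii) with $a=\alpha$, we have $\norm{F}_{H^\alpha}\le C$, uniformly in the block and in $\lambda\in\cD_1$. Lemmas \ref{lem:err} and \ref{lem:local} therefore give
\[
\varepsilon(\Gg_N)\le CJM^{-\min\{\alpha,2\}}+2Lm(2^{-J}T),\qquad
\mu(\Gg_N)\le CM^{-\min\{\alpha,1\}}+m(2^{-J}T).
\]
By \eqref{eq:H}, $m(2^{-J}T)$ decays faster than every power of $N$. Moreover, $J=N^{o(1)}$ and $M=N^{1-o(1)}$. Taking the supremum over $\alpha$ gives the two lower bounds on the orders. Equality for $e$ follows from (i).

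(iii) We first show that some $\lambda\in\cD$ has $f_\lambda(0)=0$ and $f_\lambda'(0)\ne0$. Otherwise $B^*A^*=HB^*$ on $\cD$ for a linear map $H$ on $Y$, and so $f_\lambda(s)=e^{sH}B^*\lambda$. Then $Z(T)$ is orthogonal to $\cD\cap\ker B^*$, which has codimension at most $\dim Y$ in the dense subspace $\cD$. This contradicts the hypothesis. Fix such a $\lambda$.

Choose a finite-dimensional subspace $\mathcal{E}\subseteq\cD$ that $B^*$ maps isomorphically onto $B^*\cD$. For small $t$, the map $\lambda'\mapsto f_{\lambda'}(t)$ is also an isomorphism from $\mathcal{E}$ onto $B^*\cD$, and it depends continuously on $t$. We can therefore correct $\lambda$ by a small element of $\mathcal{E}$. This gives $\theta\in(0,T]$, $b>0$ and vectors $\lambda_t\in\cD$, $t\in[0,\theta]$, such that
\[
f_{\lambda_t}(t)=0,\qquad\norm{f_{\lambda_t}'(t)}\ge b,\qquad\norm{\lambda_t}+\max_{[0,\theta]}\norm{f_{\lambda_t}''}\le C .
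\]
Some cell of $\cG_N$ contains an interval $I\subseteq[0,\theta]$ of length $\ell=\theta/N$. Let $t$ be its midpoint and put $f=f_{\lambda_t}$. By \eqref{eq:width} and Taylor's formula,
\[
D(f,I)+D(-f,I)\ge2c\int_I\norm{f}-2L\Big\lVert\int_If\Big\rVert\ge\tfrac12cb\,\ell^2-C\ell^3 .
\]
By Lemma \ref{lem:err}, $\varepsilon(\cG_N)$ is at least a positive multiple of $N^{-2}$ for large $N$.

(iv) In view of (i), we may assume $\alpha_*>0$. Let $\alpha$ be as in (ii), and let $k\ge\alpha$ be an integer. Let $U$ have $p$ vertices, and put $d=\dim Y$. We claim that every $U$-valued input on an interval has the same moments of degree less than $k$ as a $U$-valued step input with at most $n=(kd+1)kp^2$ steps.

A linear functional of these moments has the form $\int\ip{q(s)}{u(s)}\,ds$, where $q$ is a polynomial of degree less than $k$. It is maximized by choosing, at each $s$, the first vertex in a fixed ordering that maximizes $\ip{q(s)}{\cdot}$. This choice changes only at zeros of the non-zero polynomials $\ip{q}{v-v'}$, where $v,v'$ are vertices. So it has at most $kp^2$ steps. The moment vectors of vertex-valued inputs with at most $kp^2$ steps form a compact subset of $\mathbb{R}^{kd}$. By comparison of support functions, its convex hull contains all moment vectors. Carath\'eodory's theorem proves the claim.

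Given $u$, make this replacement on every cell of $\Gg_N$. The result $\tilde u$ has at most $nN$ steps. On each cell, $u-\tilde u$ is orthogonal to the polynomials of degree less than $k$. The last assertion of Lemma \ref{lem:local}, applied on each block, gives
\[
\ip{\Phi_T(u-\tilde u)}{\lambda}\le CJM^{-\alpha}+2Lm(2^{-J}T)\qquad(\lambda\in\cD_1).
\]
The right-hand side therefore bounds $\nu_{nN}$. Hence $\ord\nu_N\ge\alpha$, and we take the supremum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unif}]
Let $\alpha>0$ satisfy $\norm{R(\beta+i\omega)B}=O(|\omega|^{-\alpha})$. Lemma \ref{lem:reg}(ii) with $a=0$ gives $\int_\tau^{2\tau}\norm{f_\lambda}\le C\tau^\alpha$ for $\lambda\in\cD_1$. Summing over dyadic intervals yields $m(\tau)\le C\tau^\alpha$ for $\tau\le T$. Lemma \ref{lem:err} then forces $\alpha\le1$.

Put $h=T/N$, and continue the uniform grid beyond $T$. The block $[\tau,2\tau]$ with $\tau=2^jh<T$ consists of $M=2^j$ cells. By Lemmas \ref{lem:reg}(ii) and \ref{lem:local}, it contributes at most $C\tau^\alpha M^{-\alpha}=Ch^\alpha$ to the sum in Lemma \ref{lem:err}. The first cell contributes at most $2Lm(h)$, and $\mu(\Gu_N)\le Cm(h)$. Therefore
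\[
e(\Gu_N)=O(N^{-\alpha}\log N),
\]
which shows that $\ord e(\Gu_N)\ge\alpha_0$.

Conversely, suppose that $e(\Gu_N)=O(N^{-\gamma})$ with $\gamma>0$. Since $m(T/N)\le\mu(\Gu_N)$, Lemma \ref{lem:err} gives $m(\tau)=O(\tau^\gamma)$. By Lemma \ref{lem:small},
\begin{equation}\label{eq:largex}
r_k(z)\le Cx^{-\gamma}.
\end{equation}
Fix $\delta\in(0,1)$ and an integer $k\ge2$ with $\delta(k-1)\ge\gamma$. For large $|\omega|$, put $N=\lceil|\omega|^{1-\delta}\rceil$, and let $\beta\le x\le N$. Let $\theta=s_i$ be the first node of $\Gu_N$ with $s_i\ge\min\{T,1/x\}$. Then
\[
\theta x\ge\min\{1,\beta T\},\qquad i\le1+\frac{N}{Tx},\qquad d_H(Z(\theta),Z_i)\le e(\Gu_N).
\]
Lemma \ref{lem:inv} with $V=2Li$ gives
\[
r_k(z)\le C\big(N^{-\gamma}+(N/|\omega|)^{k-1}\big)\le CN^{-\gamma}.
\]
Insert this bound for $x\le N$, and \eqref{eq:largex} for $x>N$, into \eqref{eq:descend} with $a=1$. The result is
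\[
\norm{R(\beta+i\omega)B}\le C|\omega|^{-\gamma(1-\delta)}\log|\omega| .
\]
Since $\delta$ is arbitrary, $\alpha_0\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pert}]
The term $\int_0^tS(t-s)Bu(s)\,ds$ is continuous in $t$ because $m(\tau)\to0$. The usual contraction argument therefore gives unique mild solutions. The input $\Pi u$ is $U$-valued, since $U$ is closed and convex.

Let $h=|\cG|$ and $\lambda\in\cD_1$, and consider $\int_0^t\ip{u(s)-\Pi u(s)}{f_\lambda(t-s)}\,ds$. On the complete cells in $[0,t]$, the averaging can be moved from $u$ to $f_\lambda(t-\cdot)$. These cells thus contribute at most $L\Delta(h)$, with $\Delta$ as in the proof of Theorem \ref{th:conv}. The incomplete cell contributes at most $2Lm(h)$. By Gronwall's inequality, the two solutions differ by at most a constant times $\Delta(h)+m(h)$, which tends to zero.
\end{proof}

\subsection{Implementation}
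Suppose that $U$ is a zonotope. For each generator $g$ of $U$, let $y_g(s)=\int_0^sS(r)Bg\,dr$ be the step response. Then $Z_i$ is a zonotope in $X$ with generators $y_g(s_j)-y_g(s_{j-1})$, $j\le i$. Its center is the step response, at time $s_i$, to the center of $U$. One step response for each generator and one for the center thus determine all the sets $Z_i$, on any grid. The error made in computing these responses is not treated here.

\section{Examples}
In finite dimensions, $\alpha_0=1$ and $\alpha_*=\infty$, and the theorems return the familiar orders one for tubes and two for sets. The following examples show what changes in infinite dimensions.

\subsection{Heat Equation with Boundary Input}
Consider $w_t=w_{\xi\xi}$ on $(0,\pi)$, with $w(t,0)=u(t)\in[-1,1]$, $w(t,\pi)=0$ and $X=L^2(0,\pi)$. In the sine basis,
\[
\dot x_n=-n^2x_n+\sqrt{2/\pi}\,n\,u,\qquad n\ge1 .
\]
Here $\norm{S(t)B}\le Ct^{-3/4}$, so $B$ is admissible and \eqref{eq:H} holds. For $z=\beta+i\omega$ and $\alpha\ge0$,
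\[
\norm{R(z)^{1+\alpha}B}^2=\frac2\p i\sum_n\frac{n^2}{|z+n^2|^{2+2\alpha}}\asymp|z|^{-2\alpha-1/2}.
\]
Thus $\alpha_0=1/4$ and $\alpha_*=\infty$. The tube error has order exactly $1/4$ on uniform grids and order one on the graded grid. The set error on the graded grid has order two, which no other grids improve. With adapted switching times, the error decays faster than every power of $N$.

\subsection{Fractionally Damped Schr\"odinger Equation}
For $0\le\vartheta<1$, consider
\[
w_t=iw_{\xi\xi}-(-\partial_\xi^2)^\vartheta w+u
\]
on the circle. Let $X=Y$ be the complex $L^2$ space, regarded as a real space, and let $U=\mathbb{B}$. The generator is normal, with eigenvalues $-n^{2\vartheta}\pm in^2$. The distance from $\beta+i\omega$ to the spectrum is at least a positive multiple of $|\omega|^\vartheta$, and it has this size at $\omega=n^2$. The decay exponent of $\norm{R(\beta+i\omega)^{1+\alpha}}$ is therefore $\vartheta(1+\alpha)$, so
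\[
\alpha_0=\vartheta,\qquad\alpha_*=\frac{\vartheta}{1-\vartheta}.
\]
For $\vartheta=0$, condition (a) of Theorem \ref{th:conv} fails, and the method does not converge. As $\vartheta$ ranges over $(0,2/3]$, every number in $(0,2]$ occurs as the optimal order for sets. In that range the graded grid has the same order as adapted switching times.

\subsection{Failure Outside Hilbert Space}\label{ex:banach}
Theorem \ref{th:conv} is false for reflexive Banach state spaces, even with one input. Let $\mathcal{N}_j=[2^j,2^{j+1})\cap\mathbb{Z}$ for $j\ge0$. Let $X$ be the space of complex sequences, regarded as a real space, with
\[
\norm{x}^2=\sum_j\Big(\sum_{n\in\mathcal{N}_j}|x_n|\Big)^2<\infty .
\]
Take $T=2\pi$, $U=[-1,1]$ and
\[
\dot x_n=inx_n+2^{-j/2}u,\qquad n\in\mathcal{N}_j .
\]
The Cauchy--Schwarz and Bessel inequalities give $\norm{\Phi_Tu}\le C\norm{u}_{L^2}$, so $B$ is admissible. Summing $2^{-j/2}|\beta+i(\omega\pm n)|^{-1}$ over each block gives
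\[
\norm{R(\beta+i\omega)B}=O(|\omega|^{-1/2}\log|\omega|).
\]
Thus condition (a) holds.

By the Rudin--Shapiro construction \cite{Rudin59}, there are polynomials $P_j(s)=\sum_{n\in\mathcal{N}_j}\pm e^{-ins}$ with $|P_j|\le2^{(j+1)/2}$. The inputs $u_j=2^{-(j+1)/2}\re P_j$ are $U$-valued. The vectors $\Phi_Tu_j$ are supported in distinct blocks and have norm $\pi/\sqrt2$, so their mutual distances equal $\pi$. On the other hand, the $U$-valued inputs with variation at most $V$ form a precompact subset of $L^2$, and their image under $\Phi_T$ is precompact. Hence $\eta(V)\ge\pi/2$ for every $V$, and condition (d) fails.

\end{document}
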